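# Projection-Free Online Convex Optimization with Constraints Announced in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in which the hard constraint is accessed through a linear optimization oracle (LOO) and the soft constraints are time-varying systems of linear inequalities. We ask how much it helps to learn each system $W$ rounds ahead. With projections, $W=1$ removes all violation. With $T$ calls to the LOO and the optimal regret $O(T^{3/4})$, there is a threshold. The violation is $\Omega(T^{3/4})$ whenever $W=o(\sqrt T)$, and it falls to $\tilde\Theta(\sqrt T)$ once $W\ge\sqrt T$, with the upper bound holding on every interval. Without any notice, we obtain violation $\tilde O(\sqrt T)$ for systems in random order, and the optimal trade-off for adversarial right-hand sides. The upper bounds are dimension-free and need no Slater condition.

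## 1 Introduction

In online convex optimization with time-varying constraints, a learner picks a point $x_t$ from a compact convex set $\mathcal K\subset\mathbb R^n$ in each of $T$ rounds. It pays a convex loss $f_t(x_t)$ and should nearly satisfy a soft constraint $g_t(x_t)\le0$. For an interval $I\subseteq[T]$, let $\widehat{\mathcal K}_I=\{x\in\mathcal K: g_t(x)\le0\ \forall t\in I\}$ and

$$\mathrm{Reg}_I=\sum_{t\in I}f_t(x_t)-\min_{u\in\widehat{\mathcal K}_I}\sum_{t\in I}f_t(u),\qquad \mathrm{Viol}_I=\sum_{t\in I}g_t^+(x_t),$$

where $g^+=\max\{g,0\}$. We omit the subscript when $I=[T]$.

Garber and Kretzu (2024) studied learners that reach $\mathcal K$ only through $T$ calls to a LOO. They obtained regret $\tilde O(T^{3/4})$ and violation $O(T^{7/8})$ on every interval. For the whole sequence, Wang, Wan and Zhang (2025) and Sarkar et al. (2025) lowered the violation to $\tilde O(T^{3/4})$. Lee, Ho-Nguyen and Lee (2023) gave $O(T^{5/6})$ bounds for stochastic constraints, with a different benchmark. The regret exponent $3/4$ is now known to be optimal (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026). At this regret, and without strict feasibility, we know of no dimension-free violation bound below $T^{3/4}$ for general $\mathcal K$, even for constraints that never change.

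Both motivating examples of Garber and Kretzu have features that these algorithms do not use.

**Example I: capacitated flow.** The soft constraints are edge capacities. They are linear, only their right-hand sides vary, and changes such as planned maintenance are published ahead of time.

**Example II: semidefinite optimization.** Each round brings a list of linear inequalities. If instances wait in a queue, their inequalities can be read before their costs are known.

The first algorithm of Garber and Kretzu chooses the action for a block of $\sqrt T$ rounds from the constraints of the *previous* block. What if it could read the *next* block, and would shorter notice do? With projections the question is trivial, since one projects onto the current constraints. With a LOO, even a constraint that is fully known takes many calls to satisfy.

### 1.1 Contributions (informally stated)

**I.** We construct an approximately-feasible projection that reaches distance $\rho$ and satisfies a linear system up to $\epsilon$ in $O(\rho^{-2})+\tilde O(\epsilon^{-1})$ calls. Frank–Wolfe and multiplicative-weights analyses give $\epsilon^{-2}$. See Section 3.

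**II.** With $\sqrt T$ rounds of notice and $T$ calls, we obtain regret $O(T^{3/4})$ and violation $\tilde O(\sqrt T)$ on every interval. For systems in random order, the same bounds hold in expectation over the whole sequence, with no notice. See Section 4.

**III.** For adversarial right-hand sides with no notice, $T$ calls give regret $\tilde O(T^{3/4+a})$ and violation $\tilde O(T^{3/4-a})$ for any $a\in[0,1/12]$. Both become $\tilde O(T^{2/3})$ if the loss subgradients lie in the convex hull of the rows. See Section 5.

**IV.** We prove matching lower bounds in Section 6. For average regret $\rho$ and average violation $\epsilon$ in $[T^{-1/2},1/80]$, put $Q=\rho^{-2}+\epsilon^{-1}$. Up to logarithmic factors in accuracy and cost, the optimal number of calls is as follows.

| Linear systems | LOO calls |
|---|---|
| fixed, or in random order | $\rho^{-2}Q$ |
| fixed matrix, varying right-hand side, notice $W$ | $(\rho^{-2}+\min\{T/W,\epsilon^{-2}\})\,Q$ |
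| arbitrary, notice $W$ | $\rho^{-2}Q+\min\{QT/W,\epsilon^{-4}\}$ |

The last lower bound is proved for deterministic algorithms, and the other two for randomized ones. These are results on oracle complexity: between calls, our algorithms solve explicit convex programs that are much heavier than a Frank–Wolfe step.

## 2 Preliminaries

### 2.1 Assumptions and notation

Let $\mathbb B$ be the Euclidean unit ball and $\Pi$ the projection onto it. After scaling, $0\in\mathcal K\subseteq\mathbb B$ and all loss subgradients have norm at most $1$.

A *system* $(A,b)$ has rows of norm at most $1$ and right-hand sides in $[-1,1]$. Its constraint function is $g(x)=\max_i(Ax-b)_i$, with $g^+=0$ for the empty system. Round $t$ has a system $(A_t,b_t)$ with at most $m$ rows. We write $\Lambda=\log(2mT)$, and $\tilde O$ hides powers of $\Lambda$.

The learner has *notice* $W\in\{0,\dots,T\}$ if $(A_t,b_t)$ is revealed just after $x_{t-W}$ is played, or at the start if $t\le W$. Thus $W=0$ is the usual protocol, and we read $T/0$ as $\infty$. The loss $f_t$ is always revealed after $x_t$.

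### 2.2 Oracle access

The LOO returns a minimizer over $\mathcal K$ of a given linear function. It is the only source of further information on $\mathcal K$. An algorithm must play in $\mathcal K$ almost surely on every input, whether or not the soft constraints are satisfiable. A budget can always be enforced by playing $0$ once it is spent.

The following observation is due to Aggarwal (2026).

**Lemma 2.1.** *Let $\mathcal K=\operatorname{conv}V$ for a finite ordered set $V\ni0$, and let the LOO return the first minimizer in $V$. On any fixed sequence of losses and constraints, almost surely every action is a convex combination of $0$ and earlier replies.*

*Proof.* Almost every random seed gives feasible play on all the finitely many sets $\operatorname{conv}V'$ with $0\in V'\subseteq V$, each with the inherited order. Fix such a seed and a round $t$. Let $V'$ consist of $0$ and the replies preceding $x_t$. The runs on $V$ and $V'$ coincide up to $x_t$, so $x_t\in\operatorname{conv}V'$. ∎

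## 3 Steiner-Point-based Approximately-Feasible Projections

Approximately-feasible projections (AFPs) were introduced by Garber and Kretzu (2022, 2023). We keep their outer structure, in which a subroutine either finds a good feasible point or supplies a direction toward the feasible set. We replace their Frank–Wolfe subroutine by a cutting-plane method on dual variables.

The queries are regularized Steiner points. The idea of charging the movement of a Steiner point to lost mean width comes from convex body chasing (Bubeck et al., 2020; Sellke, 2020). Without the distance requirement, the dual problem is Lipschitz optimization over a polytope with few vertices, related to a question of Guzmán (2015). We recall recent near-$1/\epsilon$ rates for that problem by Martínez-Rubio, Guzmán and coauthors, and claim no novelty for that special case. Here we need two different accuracies at the *sum* of their costs.

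Fix $y\in\mathbb B$, a system $(A,b)$ with $q$ rows, and $\rho,\epsilon\in(0,1]$. Let $\Delta=\{p\in\mathbb R^q_+:\sum_ip_i\le1\}$. For $(\phi,p)\in\mathbb B\times\Delta$, define

$$\ell_v(\phi,p)=\frac{\phi^\top(v-y)}{\rho}+\frac{p^\top(Av-b)}{\epsilon},\qquad \theta(p)=\frac{(A^\top p,\ b^\top p)}{\sqrt2}\in\mathbb R^{n+1}.$$

Note that $\|\theta(p)\|\le1$. Set

$$\tau=2\sqrt{\ln(32/\epsilon)},\qquad \omega=\frac{\epsilon}{16(\tau+1)},\qquad \lambda=\frac{64\omega}{\rho^2}.$$

For a nonempty compact convex set $C\subseteq\mathbb B\times\Delta$, let

$$h_C(z)=\max_{(\phi,p)\in C}\big\{z^\top\theta(p)-\lambda\|\phi\|^2\big\}.$$

Let $s(C)$ be the expectation of the least-norm maximizer when $z$ is a standard Gaussian vector $Z$. By convexity, $s(C)\in C$.

> **Algorithm 1: Separate$(y,A,b,\rho,\epsilon)$**
>
> 1. Set $C\leftarrow\mathbb B\times\Delta$.
> 2. While $C\ne\emptyset$:
>    - Set $(\phi,p)\leftarrow s(C)$ and call the LOO for $v\in\arg\min_{v\in\mathcal K}\ell_v(\phi,p)$.
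>    - If $\ell_v(\phi,p)\ge1/2$, return the *certificate* $(\phi,p)$.
>    - Otherwise set $C\leftarrow C\cap\{\ell_v\ge1\}$.
> 3. Return a *point* $x$ minimizing $\|x-y\|/\rho+g^+(x)/\epsilon$ over the convex hull of the replies.

> **Algorithm 2: AFP$(y,A,b,\rho,\epsilon)$**
>
> 1. Set $L=\lceil\log_2(2/\rho)\rceil$.
> 2. For $k=1,\dots,L$, put $r_k=2^{1-k}$ and $b^k=\min\{b+(k-1)\epsilon/L,\ 1\}$ entrywise, and repeat:
>    - Call Separate$(y,A,b^k,r_k,\epsilon/L)$.
>    - If it returns a point $x$, end stage $k$.
>    - If it returns the 17th certificate of this stage, stop and return $(0,y)$.
>    - Otherwise set $y\leftarrow\Pi(y+r_k\phi/2)$.
> 3. Return $(x,y)$.

**Theorem 3.1.** *Let $y\in\mathbb B$, $q\le mT$ and $\rho,\epsilon\in[1/T,1]$. Algorithm 2 makes $O(\rho^{-2}+\Lambda^3/\epsilon)$ calls and returns $(x,\tilde y)\in\mathcal K\times\mathbb B$. If $F=\{u\in\mathcal K:Au\le b\}$ is nonempty, then*

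$$\|x-\tilde y\|\le\rho,\qquad g^+(x)\le\epsilon,\qquad \|\tilde y-u\|\le\|y-u\|\quad\forall u\in F.$$

The proof rests on the following lemma.

**Lemma 3.2.** *Algorithm 1 returns either a point $x\in\mathcal K$ with $\|x-y\|\le\rho$ and $g^+(x)\le\epsilon$, or a certificate with $\ell_u(\phi,p)\ge1/2$ for all $u\in\mathcal K$. The number of calls is at most*

$$1+\frac{64}{\rho^2}+\frac{16(\tau+1)\sqrt{2\ln(q+1)}}{\epsilon}.$$

*Proof.* The claim about certificates follows from the choice of $v$. If $C$ becomes empty, then $\max_{(\phi,p)}\min_v\ell_v(\phi,p)<1$, where $v$ ranges over the replies. By the minimax theorem, some $x$ in their convex hull satisfies

$$1>\max_{(\phi,p)\in\mathbb B\times\Delta}\ell_x(\phi,p)=\frac{\|x-y\|}{\rho}+\frac{g^+(x)}{\epsilon}.$$

To count calls, let $\Psi(C)=\mathbb E\,h_C(Z)$. Evaluating the objective at any fixed point of $C$ gives $\Psi(C)\ge-\lambda$. Also, $h_C(Z)$ is at most the maximum of $0$ and $q$ centered Gaussians of variance at most $1$, so $\Psi(C)\le\sqrt{2\ln(q+1)}$. It therefore suffices to show that every cut leaving a nonempty set $C'\subseteq C$ lowers $\Psi$ by at least $\omega$.

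Write $s(C)=(\phi,p)$ and $s(C')=(\phi',p')$. Put $D=h_C-h_{C'}\ge0$ and $d=\mathbb E D(Z)$. We have $\ell_v(\phi,p)<1/2$ and $\ell_v(\phi',p')\ge1$. Since $\|v-y\|\le2$ and $\|(v,-1)\|\le\sqrt2$,

$$\frac12<\frac{2\|\phi-\phi'\|}{\rho}+\frac{2\|\theta(p)-\theta(p')\|}{\epsilon}.$$

Hence one of two cases occurs.

*Case 1: $\|\phi-\phi'\|\ge\rho/8$.* For fixed $z$, let $\phi_z,\phi'_z$ be the $\phi$-parts of the maximizers over $C$ and $C'$. First-order optimality over $C\supseteq C'$ gives $D(z)\ge\lambda\|\phi_z-\phi_z'\|^2$. By Jensen's inequality, $d\ge\lambda\|\phi-\phi'\|^2\ge\omega$.

*Case 2: $\|\theta(p)-\theta(p')\|\ge\epsilon/8$.* The function $h_C$ is convex and $1$-Lipschitz. Almost everywhere, its gradient is the value of $\theta$ at the maximizer. The same holds for $h_{C'}$, so Gaussian integration by parts gives

$$\theta(p)-\theta(p')=\mathbb E[Z\,D(Z)].$$

Let $\xi$ be the component of $Z$ along this vector. As $D$ is $2$-Lipschitz, the Gaussian Poincaré inequality gives $(\mathbb E D^2)^{1/2}\le d+2$. Also $\mathbb E[((\xi-\tau)^+)^2]\le e^{-\tau^2/2}$. Using $D\ge0$ and Cauchy–Schwarz,

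$$\frac\epsilon8\le\mathbb E[\xi D]\le\tau d+\mathbb E[(\xi-\tau)^+D]\le\tau d+e^{-\tau^2/4}(d+2)\le(\tau+1)d+\frac{\epsilon}{16}.$$

Again $d\ge\omega$. ∎

*Proof of Theorem 3.1.* Each stage runs Algorithm 1 at most 17 times. Lemma 3.2 bounds the total number of calls by $O(\sum_kr_k^{-2}+L^2\Lambda/\epsilon)$, which is the stated bound.

Suppose $F\ne\emptyset$, and let $F_k=\{u\in\mathcal K:Au\le b^k\}\supseteq F$. For $u\in F_k$, the second term of $\ell_u$ in stage $k$ is nonpositive. A certificate therefore gives $\phi^\top(u-y)\ge r_k/2$, and so

$$\|\Pi(y+r_k\phi/2)-u\|^2\le\|y-u\|^2-r_k^2/4.\tag{1}$$

At the start of stage $k$, some point of $F_k$ lies within $2r_k$ of $y$. For $k=1$, any point of $F$ does. For $k>1$, the point returned in stage $k-1$ does: it is within $r_{k-1}=2r_k$ of $y$, and it satisfies $Ax\le\min\{b^{k-1}+\epsilon/L,1\}\le b^k$.

By (1), each stage has at most 16 certificates, so all stages finish. The last point satisfies $\|x-\tilde y\|\le r_L\le\rho$ and $Ax\le b+\epsilon$. Finally, (1) shows that no update moves $y$ away from a point of $F$. ∎

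**Remark.** The expectation $s(C)$ can be replaced by an average of $\tilde O(\rho^{-2}+\epsilon^{-2})$ sampled maximizers. This average lies in $C$, and with high probability its $\phi$- and $\theta$-parts are within $\rho/32$ and $\epsilon/32$ of their means. Each cut then has $\ell_v(s(C))<5/8$, which changes only constants. The auxiliary programs involve just $y$, $A$, $b$ and the replies.

## 4 Blocked Gradient Algorithm with Adaptive Regret Guarantees

Like the methods of Garber and Kretzu, our first online algorithm holds its action fixed on blocks of $B\le T$ rounds. The last block may be shorter.

> **Algorithm 3: LOO-based Blocked Gradient Method**
>
> Set $y_1=0$ and $\eta=(BT)^{-1/2}$. For each block $j$:
>
> 1. Form $(A,b)$ by stacking the systems of block $j$ (*announced version*) or those of all earlier rounds (*random-order version*).
> 2. Set $(x,\tilde y_j)\leftarrow\mathrm{AFP}(y_j,A,b,\rho,\epsilon)$.
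> 3. Play $x$ throughout the block. Let $\bar\nabla_j$ be the sum over its rounds of subgradients $\nabla_t\in\partial f_t(x)$.
> 4. Set $y_{j+1}\leftarrow\Pi(\tilde y_j-\eta\bar\nabla_j)$.

**Theorem 4.1.** *Let $B\le W$ and $\rho,\epsilon\in[1/T,1]$. The announced version makes $O\big(\frac TB(\rho^{-2}+\Lambda^3/\epsilon)\big)$ calls. On every interval $I$ with $\widehat{\mathcal K}_I\ne\emptyset$,*

$$\mathrm{Reg}_I\le7\sqrt{BT}+\rho T,\qquad \mathrm{Viol}_I\le\epsilon|I|+4B.$$

*If $\widehat{\mathcal K}\ne\emptyset$, then $g_t^+(x_t)\le\epsilon$ in every round.*

We say that the systems are in *random order* if their multiset is fixed and, given the history up to any round, the remaining ones are uniformly permuted. The losses may adapt to the history. Conditioning on the multiset shows that this covers i.i.d. systems.

**Theorem 4.2.** *Let $W=0$ and $\widehat{\mathcal K}\neq\emptyset$, and let the systems be in random order. The random-order version satisfies the call bound of Theorem 4.1, and*

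$$\mathrm{Reg}\le7\sqrt{BT}+\rho T,\qquad \mathbb E\,\mathrm{Viol}\le\epsilon T+2B+O(\Lambda\sqrt T).$$

For large $T$, take $B=\lceil\sqrt T\rceil$, $\rho=cT^{-1/4}$ and $\epsilon=c\Lambda^3T^{-1/2}$, with $c$ a large constant. Both theorems then give **regret $O(T^{3/4})$ and violation $O(\Lambda^3\sqrt T)$ with at most $T$ calls**.

For Theorem 4.2 we need to know that past systems can stand in for future ones. The argument uses a perceptron cover, as in Zhang (2002).

**Lemma 4.3.** *In the setting of Theorem 4.2, let $\gamma\in(0,2]$. The expected number of rounds after the first block with $g_t(x_t)>\epsilon+\gamma$ is $O(\Lambda^2/\gamma^2)$.*

*Proof.* Let $\mathcal N$ consist of all sums of at most $4/\gamma^2$ vectors $\pm\gamma a/2$, where $a$ is a row of one of the $T$ systems. This set does not depend on the order, and $1+\ln|\mathcal N|=O(\Lambda/\gamma^2)$.

Every $x\in\mathbb B$ has some $\hat x\in\mathcal N$ with $|a^\top(x-\hat x)|\le\gamma/2$ for all rows $a$. To see this, start from $\hat x=0$. Whenever a row fails, add $\pm\gamma a/2$ with the sign of $a^\top(x-\hat x)$. Each addition lowers $\|x-\hat x\|^2$ by more than $\gamma^2/4$.

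Consider a block that starts after $t\ge1$ rounds and has length $B_t$ and action $x$. Let $Y$ be the number of systems in the multiset with $g(x)>\epsilon+\gamma$. All of them belong to $\{g:g(\hat x)>\epsilon+\gamma/2\}$. By Theorem 3.1, none of the first $t$ systems belongs to this set.

The first $t$ rounds miss a fixed set of at least $r$ systems with probability at most $e^{-rt/T}$. Thus $\Pr(Y\ge r)\le|\mathcal N|e^{-rt/T}$, and $\mathbb EY\le(T/t)(1+\ln|\mathcal N|)$. Given the history, each system in the block is uniform among the $T-t$ remaining ones. The expected count for the block is therefore at most

$$\frac{B_t\,\mathbb EY}{T-t}\le(1+\ln|\mathcal N|)\Big(\frac{B_t}{t}+\frac{B_t}{T-t}\Big).$$

Each of the last two fractions sums over the blocks to at most $1+\ln T$. ∎

*Proof of Theorems 4.1 and 4.2.* The call bounds follow from Theorem 3.1.

In the announced version, fix $u\in\widehat{\mathcal K}_I$ and a block $j$ contained in $I$. The point $u$ satisfies the stacked system. Theorem 3.1 gives $g_t^+(x_t)\le\epsilon$ throughout the block, and

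$$\|y_{j+1}-u\|^2\le\|y_j-u\|^2-2\eta\bar\nabla_j^\top(\tilde y_j-u)+\eta^2\|\bar\nabla_j\|^2.$$

In each of its rounds, $f_t(x_t)-f_t(u)\le\nabla_t^\top(\tilde y_j-u)+\rho$. Since $\sum_j\|\bar\nabla_j\|^2\le BT$, telescoping bounds the regret on these blocks by $2/\eta+\eta BT/2+\rho T$.

Fewer than $2B$ rounds of $I$ remain. Each adds at most $\|x_t-u\|\le2$ to the regret and to the violation. As $B\le\sqrt{BT}$, Theorem 4.1 follows.

In the random-order version, every $u\in\widehat{\mathcal K}$ satisfies every stacked system, so the same regret calculation applies. By Lemma 4.3,

$$\mathbb E\,\mathrm{Viol}\le2B+\epsilon T+\int_0^2\min\{T,O(\Lambda^2/\gamma^2)\}\,d\gamma\le2B+\epsilon T+O(\Lambda\sqrt T).\qquad∎$$

## 5 Corrective Algorithm for Unannounced Constraints

We now let $W=0$ and allow an adaptive adversary. Fix $\rho,\epsilon\in[T^{-1/2},1]$ and put $\delta=\min\{\rho,\epsilon\}$. We treat three cases, each with its own call to Algorithm 1.

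- **(a)** $A_t=A$ is a known matrix. Call Separate$(y,A,Ay,\rho,\epsilon)$.
- **(b)** In addition, every loss subgradient lies in $A^\top\Delta$. Call Separate$(y,A,Ay,1,\delta)$.
- **(c)** The systems are arbitrary. Call Separate at $y$ with the empty system and tolerances $(\delta,1)$.

The right-hand side $Ay$ asks for a point that does nearly as well as $y$ on every row, whatever $b_t$ turns out to be. Case (b) includes box constraints with losses that are $1$-Lipschitz in $\ell_\infty$, such as maximum edge congestion.

The algorithm uses Polyak-type feasibility steps (see Hutchinson and Alizadeh, 2025). Its halving rule adapts the growing penalty of Sinha and Vaze (2024) and the doubling scheme of Wang et al. (2025).

> **Algorithm 4: LOO-based Corrective Method**
>
> Set $y=0$, $B=\lceil\rho^2T\rceil$ and $\eta=(BT)^{-1/2}$. Repeat until round $T$ ends:
>
> 1. Set $\bar\nabla=0$, $\nu=0$, $\gamma=0$, and call Separate.
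> 2. If it returns a certificate, write $\ell_u(\phi,p)=c^\top(u-y)$. Set $\nu=\delta c/2$ and $\gamma=\delta/4$.
> 3. If it returns a point $x$, play $x$ for $B$ rounds, adding the subgradients $\nabla_t\in\partial f_t(x)$ to $\bar\nabla$. Stop as soon as a round has $g_t(y)>\epsilon$. In that event, set $\gamma=g_t(y)$ and let $-\nu$ be a row attaining this value.
> 4. Set $y\leftarrow\Pi(y-\eta\bar\nabla+\gamma\nu/2)$.
> 5. If the sum of $\gamma^2$ in the current epoch is at least $24$, halve $\eta$ and start a new epoch.

**Theorem 5.1.** *If $\widehat{\mathcal K}\ne\emptyset$, Algorithm 4 has $\mathrm{Reg}\le6\rho T$ and $\mathrm{Viol}\le2\epsilon T+O(\sqrt{T\Lambda})$. The number of calls in cases (a), (b) and (c) is, respectively,*

$$O\big(\Lambda\delta^{-2}(\rho^{-2}+\Lambda/\epsilon)\big),\qquad O(\Lambda^2\delta^{-3}),\qquad O(\Lambda\delta^{-4}).$$

With a budget of $T$ calls, cases (a) and (b) give Contribution III. Case (c) recovers the known exponent $3/4$ and is included to complete the table.

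**Lemma 5.2.** *For every $u\in\widehat{\mathcal K}$, the sums over any initial segment of iterations satisfy $\sum\bar\nabla^\top(y-u)\le3\sqrt{BT}$ and $\sum\gamma^2=O(\Lambda)$.*

*Proof.* Every iteration has $\|\nu\|\le1$ and $\nu^\top(u-y)\ge\gamma$. For a certificate, this follows from $\|c\|\le2/\delta$ and Lemma 3.2. For a violated row, it follows because $u$ satisfies that row. In particular $\gamma\le2$. The updated point $y'$ satisfies

$$\|y'-u\|^2\le\|y-u\|^2-2\eta\bar\nabla^\top(y-u)+2\eta^2\|\bar\nabla\|^2-\gamma^2/2.$$

Epoch $k\ge0$ has step size $\eta_k=2^{-k}(BT)^{-1/2}$. Let $R_k$ and $\Gamma_k$ be its sums of $\bar\nabla^\top(y-u)$ and $\gamma^2$. Since $\sum\|\bar\nabla\|^2\le BT$, telescoping gives

$$2\eta_kR_k+\Gamma_k/2\le6.$$

Thus $R_k\le3/\eta_k$ always, and $R_k\le-3/\eta_k$ for a completed epoch. If $J$ is the last epoch, then

$$\sum_kR_k\le3\sqrt{BT}\Big(2^J-\sum_{k<J}2^k\Big)=3\sqrt{BT}.$$

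Since $R_k\ge-2T$, a completed epoch has $2^k\le T$. There are therefore $O(\Lambda)$ epochs, each with $\Gamma_k\le28$. ∎

*Proof of Theorem 5.1.* In all three cases, Lemma 3.2 shows that a played point satisfies $\nabla_t^\top(x-y)\le\rho$ and $g_t(x)\le g_t(y)+\epsilon$. Lemma 5.2 then gives $\mathrm{Reg}\le\rho T+3\sqrt{BT}\le6\rho T$.

Each round has violation at most $2\epsilon$, plus $\gamma$ if it triggers a correction. By Cauchy–Schwarz, the extra terms total $O(\sqrt{T\Lambda})$.

An iteration with $\gamma>0$ has $\gamma\ge\delta/4$, so there are $O(\Lambda/\delta^2)$ of them. There are at most $T/B+1\le\delta^{-2}+1$ other iterations. Multiplying by the bound of Lemma 3.2 gives the number of calls. ∎

The upper bounds in the table follow. The first row uses Theorem 4.2 with $B=\lceil\rho^2T\rceil$. Its term $2B$ is removed by splitting the first block into blocks of lengths $1,1,2,4,\dots$. This adds $O(\Lambda)$ blocks and keeps both sums in Lemma 4.3 at $O(\Lambda)$. The other rows use the better of Theorem 5.1 and, when $W\ge1$, Theorem 4.1 with $B=\min\{W,\lceil\rho^2T\rceil\}$.

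## 6 Lower Bounds

Call an algorithm *$(\rho,\epsilon)$-accurate* on a class if $\mathbb E\,\mathrm{Reg}\le\rho T$ and $\mathbb E\,\mathrm{Viol}\le\epsilon T$ on each fixed instance of the class with $\widehat{\mathcal K}\neq\emptyset$.

**Theorem 6.1.** *Let $\rho\in[T^{-1/2},1/80]$, $\epsilon\in[1/T,1/80]$ and $Q=\rho^{-2}+\epsilon^{-1}$. Suppose a $(\rho,\epsilon)$-accurate algorithm makes at most $N\ge1$ calls. There is an absolute constant $c>0$ such that:*

1. *For a fixed, known system, $N\ge c\rho^{-2}Q$.*
2. *For time-varying box constraints with notice $W$, $N\ge c\min\{T,T/W,\epsilon^{-2}\}\,Q$.*
3. *For arbitrary systems with notice $W$, a deterministic algorithm has $N\ge c\min\{QT/W,\epsilon^{-4}\}$.*
4. *In case (b) of Section 5, $N\ge c(\rho^{-3}+\epsilon^{-3})$.*
5. *For a fixed, known, $1$-Lipschitz convex constraint, $N\ge c\rho^{-2}\epsilon^{-2}$.*

*The hard instances have dimension and number of rows polynomial in $T$.*

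Substituting $N=T$ and $\rho=\Theta(T^{-1/4})$ in parts 2, 1 and 5, and using Theorem 4.1, answers our question.

**Corollary 6.2.** *Consider algorithms with $T$ calls and regret $O(T^{3/4})$. For linear systems, the worst-case violation is $\Omega(T^{3/4})$ if $W=o(\sqrt T)$, and the optimal violation is $\tilde\Theta(\sqrt T)$ if $W\ge\sqrt T$. For general convex constraints, it is $\Omega(T^{3/4})$ for every $W$.*

The hard set adapts the construction of Aggarwal (2026), which couples fresh coordinates for each phase to one shared simplex. The term $\rho^{-4}$ in part 1 is that paper's bound. We divide the two resulting costs between loss and constraint, account for notice, and add rows that penalize earlier replies.

**The set.** We may assume $N\le T^4$, since otherwise all the bounds hold. For an integer $M\ge1$, put $H=64NM$. Write points as

$$x=\tfrac1{\sqrt2}\big(z_1/\sqrt M,\dots,z_M/\sqrt M,\ w\big),\qquad z_1,\dots,z_M,w\in\mathbb R^H.$$

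Let $V$ contain $0$ and all points for which $z_1,\dots,z_M,w$ are standard basis vectors. Take $\mathcal K=\operatorname{conv}V$, with the LOO of Lemma 2.1. Given labels $\sigma_1,\dots,\sigma_M\in[H]$, let $u\in\mathcal K$ have $z_i=e_{\sigma_i}$ for all $i$ and uniform $w$.

**The phases.** Split the rounds into $P\le T$ phases of length at least $\lfloor T/P\rfloor$. A reply is *old* for phase $j$ if it precedes the last action of phase $j-2$; no reply is old for $j\le2$. Any other reply preceding the last action of phase $j$ is *new* for that phase.

Phase $j$ has an index $i\in[M]$ and a set $S_j\subseteq[H]$ with $|S_j|\le M$. Define

$$\pi_j(x)=z_i(\sigma_i)-\sum_{h\in S_j}w(h),\qquad \alpha_j(x)=\frac{1-|S_j|/H-\pi_j(x)}{2\sqrt M},$$

$$\beta_2(x)=\frac{\|w\|-H^{-1/2}}{\sqrt2},\qquad \beta_\infty(x)=\frac{\max_hw(h)-1/H}{\sqrt2}.$$

The functions $\alpha_j,\beta_2,\beta_\infty$ are convex and $1$-Lipschitz in $x$, and they vanish at $u$. Let $\bar\alpha,\bar\beta_2,\bar\beta_\infty$ be the expected averages of their positive parts along the $T$ actions, using $\alpha_j$ in phase $j$.

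**Lemma 6.3.** *Suppose that, with probability at least $1/2$, every phase $j$ has $\pi_j\le0$ on all its old replies. If $\bar\alpha\le1/(80\sqrt M)$, then*

$$N\ge c'P\max\{\bar\beta_2^{-2},\bar\beta_\infty^{-1}\}$$

*for an absolute constant $c'>0$.*

*Proof.* Put $k=4N/P$. Each reply is new for at most two phases, so at least half of the phases have at most $k$ new replies. These phases contain at least $T/4$ rounds. Consider one of these rounds, on the event in the hypothesis.

The linear function $\pi_j$ is at most $1$ on $V$, and at most $0$ on the origin and the old replies. By Lemma 2.1, $x_t$ puts weight at least $\pi_j(x_t)$ on new nonzero replies.

If $\pi_j(x_t)\le1/2$, then $\alpha_j(x_t)\ge1/(5\sqrt M)$. Otherwise $w$ has mass at least $1/2$ on at most $k$ coordinates. As $H\ge16k$, this gives $\beta_2(x_t)\ge1/(6\sqrt k)$ and $\beta_\infty(x_t)\ge1/(6k)$. Averaging over rounds and taking expectations,

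$$5\sqrt M\,\bar\alpha+6\min\{\sqrt k\,\bar\beta_2,\ k\bar\beta_\infty\}\ge1/8.$$

The first term is at most $1/16$, so the minimum is at least $1/96$. Now substitute $N=Pk/4$. ∎

*Proof of Theorem 6.1.* Each instance assigns $\alpha_j$, and one of $\beta_2,\beta_\infty$, to the loss or to the constraint. The loss is the maximum of $0$ and the functions assigned to it. The constraint requires the functions assigned to it to be nonpositive. Then $u$ is feasible and has zero loss. Hence the positive part of a function has expected average at most $\rho$ if it is in the loss, and at most $\epsilon$ if it is in the constraint.

*Parts 1, 2, 4 and 5.* Take $P=M$, $i=j$, $S_j=\emptyset$, and independent uniform labels. The conditions $\alpha_j\le0$ and $\beta_\infty\le0$ are then bounds on single coordinates. They can be written with the fixed matrix whose rows are $\pm e_1,\dots,\pm e_n$, giving unused rows right-hand side $1$. This can only increase their violation. Choose

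$$M=\lfloor(80\rho)^{-2}\rfloor\quad\text{or}\quad M=\lfloor\min\{T,T/W,(80\epsilon)^{-2}\}\rfloor,$$

according to whether $\alpha_j$ is in the loss or in the constraint. In both cases $\bar\alpha\le1/(80\sqrt M)$.

In the first case, nothing revealed before phase $j$ depends on $\sigma_j$. In the second, each phase has at least $W$ rounds. Either way, the replies that are old for phase $j$ are independent of $\sigma_j$. A union bound shows that the event in Lemma 6.3 fails with probability at most $NM/H<1/2$. The lemma gives the following lower bounds on $N$, up to constants.

| Location of $\alpha_j$ | Second function | Bound | Part |
|---|---|---|---|
| loss | $\beta_2$ in the loss | $\rho^{-4}$ | 1 |
| loss | $\beta_\infty$ in the constraint | $\rho^{-2}\epsilon^{-1}$ | 1 |
| constraint | $\beta_2$ in the loss | $M\rho^{-2}$ | 2 |
| constraint | $\beta_\infty$ in the constraint | $M\epsilon^{-1}$ | 2, 4 |
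| loss | $\beta_\infty$ in the loss | $\rho^{-3}$ | 4 |
| loss | $\beta_2$ in the constraint | $\rho^{-2}\epsilon^{-2}$ | 5 |

For part 4, recall that $W=0$ and $\epsilon\ge T^{-1/2}$, so $M\epsilon^{-1}=\Omega(\epsilon^{-3})$. In both instances used for that part, the loss subgradients lie in the convex hull of the rows.

*Part 3.* First let $W\ge1$. Take $P=\lfloor T/W\rfloor$ and $M=\lceil\sqrt N\rceil+1$, and put $\alpha_j$ in the constraint. As the algorithm is deterministic, we can build a fixed sequence by simulating it.

Start with $i=1$ and any $\sigma_1$. We specify phase $j$ just after the last action of phase $j-2$, or at the start if $j\le2$. This is early enough for notice $W$. Let $S_j$ be the set of $w$-coordinates used by the replies so far that have $z_i=e_{\sigma_i}$. If $|S_j|>M$, increase $i$ by one, choose a label $\sigma_i$ that no reply has used in position $i$, and reset $S_j=\emptyset$.

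Each increase requires more than $M$ replies since the previous one, so $i\le1+N/M\le M$. Labels that are never reached are set arbitrarily. By construction, $\pi_j\le0$ on every old reply.

If $\epsilon>1/(80\sqrt M)$, then $M\le3\sqrt N$ gives $N=\Omega(\epsilon^{-4})$. Otherwise, apply Lemma 6.3 once with $\beta_2$ in the loss and once with $\beta_\infty$ in the constraint. This gives $N=\Omega(PQ)$.

For $W=0$, make each round a phase and specify it by the same rule just after its action. All earlier replies then have $\pi_t\le0$, so Lemma 2.1 gives $\alpha_t(x_t)\ge1/(5\sqrt M)$ in every round. Hence $N=\Omega(\epsilon^{-4})$. ∎
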